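# Universally optimal causal structure learning with advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well imperfect advice can be used to recover a causal DAG $G^*$ from its essential graph by adaptive single-vertex interventions. Choo, Gouleakis and Bhattacharyya gave a bound that is logarithmic in one particular measure of advice error. We match, up to a universal constant, the best trade-off between error and cost that is possible for the given graph and the given advice.

The error may be any sum of penalties on parent sets. This covers wrongly oriented arcs, partial or inconsistent advice, and confidence levels. Let $\mathrm{OPT}(\eta)$ be the cost of the best randomized strategy that has unlimited computation and is told that the error is at most $\eta$. Our algorithm runs in expected polynomial time, is not told the error, and makes $O(\mathrm{OPT}(\mathrm{err}(G^*)))$ interventions in expectation. Given $N$ experts, each with its own error measure, it meets this bound for the best expert at an *additive* cost of $O(\log N)$. We also show that the theorem fails for penalties that couple two parent sets, and for multi-vertex interventions.

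## 1 Introduction

A causal directed acyclic graph (DAG) records which of $n$ variables act directly on which others. Observational data determine it only up to Markov equivalence, and the remaining edge directions must be found by costly experiments. Choo, Shiragur and Bhattacharyya [CSB22] showed that $O(\nu\log n)$ adaptive interventions suffice, where $\nu$ is the number needed just to verify the true DAG $G^*$.

Choo, Gouleakis and Bhattacharyya [CGB23] asked how much a possibly wrong guess can help. Their motivating example is a network of microservices, where an earlier run or public metadata suggests a graph. Given an advice DAG, their algorithm makes $O(\nu\max\{1,\log\psi\})$ interventions, where $\psi\le n$ measures the error of the advice. They asked how best to use partial advice, how to use confidence levels or a distribution over DAGs, and whether sharper bounds hold on graphs other than paths.

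These questions are delicate because the value of advice depends on the graph.

- On a path, advice with $\eta$ wrong arcs costs $\Theta(\log\eta)$ interventions.
- On a complete binary tree of depth at least $\eta$, with the advice rooted at the centre, it costs $\Theta(\eta)$.
- On a star with every edge subdivided once, two interventions always suffice, although $\psi$ can be $n-1$.

There may also be several sources of advice that disagree. We therefore ask for one algorithm that is about as good as the best strategy for the actual graph, the best source, and that source's actual error.

### 1.1 Our contributions

- **An optimal trade-off on every graph.** We give an efficient algorithm that is within a universal constant of the optimal trade-off curve. This holds for every essential graph, every decomposable error measure, and all error levels at once.
- **Many experts at additive cost.** The same algorithm competes with the best of $N$ experts using $O(\log N)$ extra interventions, which is optimal. Alternating between the experts would multiply the cost by $N$.
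- **Limits.** If one penalty may involve two parent sets, the factor $N$ is unavoidable. If interventions may have size $\log^2 n$, no efficient algorithm is within a constant of the optimal curve for all experts.

### 1.2 Paper organization

Section 2 gives background and prior work. Section 3 states the results and Section 4 develops the algorithm. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries and Related Work

Logarithms are to base 2. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\mathrm{Des}[v]$ for its descendants, including $v$. For a set $B$, let $\mathrm{Des}[B]=\bigcup_{u\in B}\mathrm{Des}[u]$. The Markov equivalence class of $G^*$ is $[G^*]$ and its essential graph is $\mathcal E(G^*)$. We identify a vertex set with the subgraph it induces.

An orientation of an undirected graph is *moral* if it is acyclic and every parent set is a clique. In a chordal graph, every clique, in any order, begins a topological order of some moral orientation [BP93]. We also need weighted clique separators.

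**Theorem 1** ([GRE84])**.** *Given a connected chordal graph $X$ and a probability distribution $\mu$ on its vertices, one can find in polynomial time a clique $K$ such that every connected component of $X-K$ has mass at most $1/2$.*

### 2.1 Ideal interventions

As in [CGB23], we assume causal sufficiency, faithfulness and ideal interventions. An atomic intervention on $v$, or *query*, reveals $\mathrm{Pa}(v)$. After some queries, an edge is *undirected* if both of its directions occur among the DAGs in $[G^*]$ that agree with the answers. This defines the interventional essential graph, which can be computed by Meek's rules [Mee95]. Its *components* are the connected components of its undirected edges.

**Theorem 2** ([HB12])**.** *The interventional essential graph has chordal components, no partially directed cycle, and no induced subgraph $a\to b - c$. The DAGs that agree with the answers are exactly those obtained by choosing a moral orientation of each component independently.*

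We use three immediate consequences, for any component $X$.

- **(P1)** All vertices of $X$ have the same parents outside $X$.
- **(P2)** A directed path between two vertices of $X$ stays in $X$. So descendants within $X$ are the same in $G^*[X]$ as in $G^*$.
- **(P3)** A query outside $X$ leaves $X$ a component. A query inside $X$ splits it as if $X$ were the whole instance.

A *state* is a component with at least two vertices, together with its set of outside parents. A vertex that forms a component by itself is *solved*: its parent set is known.

### 2.2 Verifying sets

A set of queries is *verifying* if it solves every vertex. The minimum size $\nu(G)$ of a verifying set for $G$, and a set of that size, can be computed in polynomial time [CSB22].

For a connected chordal graph $X$, let $d(X)$ be $|X|$ minus the number of maximal cliques of $X$. Let $d$ be the sum of $d(X)$ over the components of $\mathcal E(G^*)$. We assume $d\ge1$, since otherwise there is nothing to learn. In a moral orientation of $X$, call $w$ *open* if $\mathrm{Pa}(w)\cup\{w\}$ is not a maximal clique of $X$.

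**Theorem 3** ([PSS22])**.** *Every moral orientation of $X$ has exactly $d(X)$ open vertices. Every $G\in[G^*]$ satisfies $d/2\le\nu(G)\le d$.*

### 2.3 Adaptive search with advice

A *strategy* is a possibly randomized rule that makes queries until they form a verifying set. Its computation is unrestricted. For a nonempty $\mathcal B\subseteq[G^*]$, let
$$\mathrm{OPT}(\mathcal B)=\min_{\text{strategies}}\ \max_{G\in\mathcal B}\ \mathbb E[\text{number of queries on }G].$$
By Theorem 3, $\mathrm{OPT}(\mathcal B)\ge d/2$.

The closest earlier work is [CGB23]. When the essential graph is a tree, the problem is to find its root. Greenewald et al. [GKS+19] gave a 2-approximation on trees when a correct prior is known. For a predicted root at distance $\eta$ from the true one, Dinitz and Dong [DD26a] use $O(p\log(\eta+2))$ queries on trees of pathwidth $p$. They show that this is tight on some trees, and they treat distributional predictions in [DD26b].

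### 2.4 Other related work

Several of our tools adapt known ideas. Shiragur, Zhang and Uhler [SZU23] query random vertices of a clique separator, and use the fact that a query separates descendants from non-descendants. On trees, restricting to subproblems with few boundary vertices is due to [BCI+20, BK22], and [DD26b] shrinks a boundary by querying its centroid. Sadeh, Kaplan and Zwick [SKZ25] round a different linear relaxation of tree search.

We also use multiplicative weights [LW94] and heavy paths [ST83]. Multiple predictions have been studied for online problems, for example in [AGKP22].

## 3 Results

### 3.1 Adaptive search with imperfect experts

**Definition 4** (Expert)**.** An *expert* assigns an integer penalty $0\le e_v(A)<2^b$ to every vertex $v$ and candidate parent set $A$. The penalties are accessed through an oracle. The expert's *error* on a DAG $G$ is
$$\mathrm{err}(G)=\sum_v e_v(\mathrm{Pa}_G(v)).$$

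For an advice DAG $\tilde G\in[G^*]$, the penalties $e_v(A)=|A\setminus\mathrm{Pa}_{\tilde G}(v)|$ count wrongly oriented arcs. Required arcs, forbidden arcs and tiers are modelled by charging each violated arc its confidence weight. Such advice need not be complete, acyclic, or consistent with $\mathcal E(G^*)$. A shifted and rounded decomposable score from pilot data is also an expert.

**Definition 5** (Optimal trade-off curve)**.** For an expert $i$, let
$$\mathrm{OPT}_i(\eta)=\mathrm{OPT}\big(\{G\in[G^*]:\mathrm{err}_i(G)\le\eta\}\big).$$

**Theorem 6.** *There are a universal constant $C$ and a randomized algorithm with the following guarantee. The input is $\mathcal E(G^*)$, $N$ experts, and positive rational weights $\pi_1,\dots,\pi_N$ summing to one. The algorithm always finds a verifying set, in expected time polynomial in $n$, $N$, $b$ and the length of $\pi$. For every $G^*$ and every nonempty set $J$ of experts, its expected number of queries is at most*
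$$C\left(\max_{i\in J}\mathrm{OPT}_i(\mathrm{err}_i(G^*))+\log\frac1{\pi(J)}\right).$$
*The same bound, increased by $C\log(1/\delta)$, holds with probability at least $1-\delta$. If the input also contains a DAG $\tilde G\in[G^*]$ and $\tilde G=G^*$, the algorithm makes exactly $\nu(G^*)$ queries.*

First take one expert. If any strategy has expected cost at most $f(\mathrm{err}(G))$ on every $G$, for a nondecreasing $f$, then $\mathrm{OPT}(\eta)\le f(\eta)$. So our algorithm inherits every such bound up to a constant, including bounds tailored to one graph. Examples are the $O(\nu\log n)$ bound of [CSB22] and the tree bound of [DD26a]. Alternating with the algorithm of [CGB23] also keeps their bound in terms of $\psi$.

With uniform weights, the cost is
$$O\Big(\min_i\mathrm{OPT}_i(\mathrm{err}_i(G^*))+\log N\Big).$$
For one expert, an inefficient strategy with such a guarantee follows by doubling. For many experts, to our knowledge even its existence is new. If the advice is an explicit distribution over DAGs, each DAG is an expert, and the bound depends on the total probability of the good ones.

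The benchmark gains little from being allowed to trust the advice or to make mistakes. Suppose a procedure makes $q$ queries and names $G^*$ with probability at least $2/3$ whenever $\mathrm{err}(G^*)\le\eta$. Repeating it and verifying each output gives $\mathrm{OPT}(\eta)=O(q+\nu(G^*))$.

### 3.2 Limits

**Theorem 7.**

1. *The $\log N$ term is necessary, even on a path.*
2. *Suppose each penalty may depend on the parent sets of two vertices. For every $N\ge2$ there is an instance with $N$ experts, all with $\mathrm{OPT}_i(0)\le 2N$, on which every strategy makes at least $N^2/32$ expected queries on some DAG that has zero error for some expert.*
3. *Suppose an intervention may contain up to $k=\lceil\log^2 n\rceil$ vertices, and reveals the directions of the edges it cuts. For some single expert and some $G^*$, any given algorithm that makes polynomially many oracle calls in expectation exceeds the corresponding optimum by a factor $\Omega(\log n/(\log\log n)^2)$.*

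## 4 Techniques

### Naive attempt: Alternate between optimal strategies

One could take an optimal strategy for each expert and each guess of its error, and run these in turns. But we do not know how to compute these strategies, and taking turns loses a factor $N$. Four changes remove both problems.

### Tweak 1: Let one query serve many strategies

A *move* from a state $X$ is a vertex $v\in X$ together with a possible answer. It splits $X$ into states $X_1,\dots,X_m$ and a set $D\ni v$ of solved vertices. The move is *plain* if $m=1$ and $X_1=X\setminus\mathrm{Des}[v]$, and *productive* otherwise. Put $\varphi(X)=2d(X)-1$.

**Lemma 8.** *Every state has $d(X)\ge1$, and every move satisfies the following.*

1. *The answer determines $\mathrm{Des}[v]\cap X$. If $X\setminus\mathrm{Des}[v]$ is nonempty, it is a single component. We call it the* upper *component and call the others* lower.
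2. *$\sum_h d(X_h)\le d(X)$ and $\sum_h\varphi(X_h)\le\varphi(X)$. The second inequality is strict if the move is productive.*

So at most $2d$ moves are productive, which we can afford. Every other move solves all descendants of $v$ in $X$. Now suppose many strategies propose their next queries, and let $\mu$ be the distribution of the proposals. The next lemma finds a move that is either productive or answers a quarter of the proposals at once.

**Lemma 9.** *Let $X$ be a connected vertex set such that $G^*[X]$ is moral, and let $\mu$ be a distribution on $X$. There is a procedure $\mathrm{Probe}(X,\mu)$ that finds and queries a vertex $v$ whose descendants in $G^*[X]$ satisfy $\mu(\mathrm{Des}[v])>1/4$. It makes independent trials. Each takes one query and polynomial time, and succeeds with probability at least $1/4$.*

The algorithm *ignores* the answers from failed trials. From now on, states refer only to the queries that are kept.

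### Tweak 2: Visit only polynomially many states

Large cliques allow exponentially many answers. We remove them first, without using the advice.

**Lemma 10.** *While some state has $2^{\varphi(X)}|X|\ge 2n$, call $\mathrm{Probe}(X,\mathrm{uniform})$ on it. This stops after at most $6d$ calls, and every remaining state then has $O(n^{3/2})$ cliques.*

Call the remaining states *base states*. Let $\mathcal F$ contain all states that can arise from a base state by at most five moves, with any answers. The possible answers at $v$ correspond to the cliques in its neighbourhood within its state. So $\mathcal F$ has polynomial size and can be listed in polynomial time.

To stay inside $\mathcal F$, we keep a *description* $(Z,B)$ of each current state $X$. If $H$ is the base state containing $X$, a description must satisfy three conditions:

- $Z$ is $H$, or a lower state that results from a single query in $H$.
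- $B\subseteq Z$ is a set of at most four queried vertices, none an ancestor of another in $G^*$.
- $X=Z\setminus\mathrm{Des}[B]$.

A base state has description $(H,\emptyset)$. After a move at $v\in X$, the upper state gets $(Z,(B\setminus\mathrm{Des}[v])\cup\{v\})$. A lower state $Y$ gets $(Z',B\cap Z')$, where $Z'$ is the component containing $Y$ when $v$ alone is queried in $H$. Whenever $|B|=4$, we take a *trimming step*: the next move is at $v=\mathrm{Probe}(Z,\text{uniform on }B)$.

**Lemma 11.** *A trimming step returns a vertex of $X$. The rules above always produce descriptions, and every state with a description is in $\mathcal F$. The sum of $|B|$ over current states grows by at most one in any move, and falls in a plain trimming step.*

### Tweak 3: Replace optimal strategies by linear programs

Fix an expert. For a vertex set $Y$ whose parent sets are specified, write $\mathrm{err}(Y)$ for the sum of its penalties. Let $\mathcal B(X,\eta)$ be the set of moral orientations of the state $X$ with $\mathrm{err}(X)\le\eta$. Here each parent set includes the outside parents.

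A move from $X\in\mathcal F$ is *admissible* if all the resulting states are in $\mathcal F$. By induction on $|X|$, define for every integer $\eta$
$$\mathrm{val}(X,\eta)=\left\lfloor\ \min_{\mu}\ \max\Big(\mu(D)+\sum_{h=1}^m\mathrm{val}(X_h,\eta_h)\Big)\right\rfloor_{1/n}.\tag{1}$$
The minimum is over distributions $\mu$ on $X$. The maximum is over admissible moves and integers $\eta_h\ge0$ with $\mathrm{err}(D)+\sum_h\eta_h\le\eta$. An empty maximum is $-\infty$, and $\lfloor\cdot\rfloor_{1/n}$ rounds down to a multiple of $1/n$.

Let $\mu_{X,\eta}$ be a minimizer in (1), taken to be uniform if the value is $-\infty$. It will stand in for the first query of an optimal strategy. Put $M=n2^b$, which bounds every error.

**Lemma 12.** *The function $\mathrm{val}(X,\eta)$ is nondecreasing in $\eta$. It is $-\infty$ if $\mathcal B(X,\eta)$ is empty, and otherwise at most $\mathrm{OPT}(\mathcal B(X,\eta))\le n-1$. For $\eta\le M$, both $\mathrm{val}(X,\eta)$ and $\mu_{X,\eta}$ can be computed in polynomial time.*

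### Tweak 4: Guess errors rarely

When a state splits, we do not know how its error is divided among the parts. A new guess at every split would cost too much. Instead we first solve all parts except the one with the largest $d$, using fresh guesses. Their errors are then known exactly, so the last part can inherit the old guesses with those errors subtracted. We also guess the *value* of a state instead of its error, which makes each guess cheap.

### Putting together

Each call of Search below is a *run*. Run $c$ holds a weight $p^c_{ij}$ for each expert $i$ and each guess $j\in\{1,\dots,n\}$. Put
$$P_i^c=\sum_jp^c_{ij},\qquad W=\sum_i\pi_i\prod_cP^c_i,\qquad \rho^c_{ij}=\frac{\pi_i\,p^c_{ij}}{W}\prod_{c'\ne c}P^{c'}_i .$$
The products range over all runs started so far, including finished ones. Note that $\sum_{i,j}\rho^c_{ij}=1$.

**Algorithm 1.** Adaptive search with many experts.

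1. If $\tilde G$ is given, query a minimum verifying set of $\tilde G$.
2. Run the loop of Lemma 10. Compute $\mathcal F$, and $\mathrm{val}_i$ for every expert $i$.
3. Call $\mathrm{Search}(H)$ for each base state $H$ in turn.

**Search**$(X)$, as a new run $c$:

1. For all $i,j$, set $p^c_{ij}=1/(j(j+1))$. Let the budget $\eta_{ij}$ of this run be the largest integer $\eta\le M$ with $\mathrm{val}_i(X,\eta)\le j$.
2. If the description of $X$ has $|B|=4$, take a trimming step. Otherwise take a *main step*: let $\mu_{ij}$ be expert $i$'s distribution $\mu_{X,\eta_{ij}}$, and call $\mathrm{Probe}(X,\mu)$ with $\mu=\sum_{i,j}\rho^c_{ij}\mu_{ij}$.
3. Let the move produce $D$ and $X_1,\dots,X_m$, with $d(X_1)$ largest. Update the descriptions. After a main step, multiply each $p^c_{ij}$ by $1-\mu_{ij}(D)/2$.
4. If $m=0$, return. Otherwise call $\mathrm{Search}(X_2),\dots,\mathrm{Search}(X_m)$.
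5. All of $X\setminus X_1$ is now solved. Subtract $\mathrm{err}_i(X\setminus X_1)$ from each $\eta_{ij}$, set $X\leftarrow X_1$, and go to step 2.

The analysis compares two bounds on $W$. Every plain main step shrinks $W$ by a constant factor. On the other hand, (1) limits the weight that the right guesses of a good expert can lose.

## 5 Conclusion and discussion

For atomic interventions and decomposable errors, one efficient algorithm uses advice as well as any strategy can, up to a constant factor. Not knowing which of $N$ experts to believe adds only $O(\log N)$ interventions. We have not optimized the constant, which our proof puts below 2000, and we make no empirical claims.

### 5.1 Future directions

Theorem 7(3) hides information in the penalty oracle. It leaves open whether the optimal curve for bounded-size interventions can be matched efficiently for explicit measures, such as the number of wrong arcs. Vertex-dependent costs would also need a new idea, because we pay for productive moves using $d\le2\nu$.

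## A Deferred proofs

### A.1 A single query

In a moral orientation, an induced path has no collider, so its edges point away from a single vertex. This has two consequences. A connected graph has a unique source. Also:

$(\ast)$ *If $w$ lies on an induced path, then $\mathrm{Des}[w]$ contains an end of that path.*

**Proof of Lemma 8.** By (P2) and (P3), we may work in a moral orientation of $X$ alone. Its source is open because $|X|\ge2$, so $d(X)\ge1$.

*Part 1.* A shortest directed path is induced. Conversely, an induced path that starts with an arc out of $v$ is directed. So the proper descendants of $v$ are exactly the far ends of induced paths that start at $v$ and continue to a child of $v$. This set depends only on the answer.

Let $U=X\setminus\mathrm{Des}[v]$ be nonempty. In every orientation that agrees with the answer, all edges between $U$ and $\mathrm{Des}[v]$ leave $U$. So these edges are directed. The set $U$ is closed under ancestors, so it is connected through the source.

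Replacing the orientation of $U$ by any moral orientation of $U$ preserves acyclicity, morality and $\mathrm{Pa}(v)$. Each edge of $U$ receives both directions in this way. Hence $U$ is a component.

*Part 2.* Suppose $w$ is open in $X_h$. Then some other vertex $z\in X_h$ extends the clique formed by $w$ and its parents in $X_h$. By (P1), $z$ is also adjacent to the parents of $w$ in $X\setminus X_h$. So $w$ is open in $X$, and Theorem 3 gives $\sum_h d(X_h)\le d(X)$.

The inequality for $\varphi$ follows, and it is strict if $m=0$ or $m\ge2$. If $m=1$ and $X_1$ is lower, then $X_1$ misses the source of $X$, which is open. So $d(X_1)<d(X)$. ∎

**Proof of Lemma 9.** Take $K$ from Theorem 1. For $u\in K$, put $w(u)=u$. For $u\notin K$, let $w(u)$ be a fixed vertex of $K$ with a neighbour in the connected component of $X-K$ containing $u$. A trial draws $u\sim\mu$ and queries $v=w(u)$. By Lemma 8(1), applied to $X$ as an instance of its own, the answer shows whether $\mu(\mathrm{Des}[v])>1/4$.

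Let $K'=\{y\in K:\mu(\mathrm{Des}[y])\le1/4\}$. The trial fails exactly when $w(u)\in K'$, so assume $K'\neq\emptyset$. Let $y$ be the first vertex of the clique $K'$ in topological order. Then $K'\subseteq\mathrm{Des}[y]$. The event $u\in\mathrm{Des}[y]$ has probability at most $1/4$.

The other failing vertices $u$ lie outside $\mathrm{Des}[y]$, and hence outside $K$. Suppose two of them, $u$ and $u'$, lie in different connected components $Q$ and $Q'$ of $X-K$. The set $Q\cup Q'\cup\{w(u),w(u')\}$ is connected. A shortest path from $u$ to $u'$ inside this set is induced, and it passes through $w(u)$ or $w(u')$. Both of these are in $\mathrm{Des}[y]$. By $(\ast)$, so is $u$ or $u'$, a contradiction.

So these vertices lie in a single connected component of $X-K$, whose mass is at most $1/2$. The trial fails with probability at most $3/4$. ∎

### A.2 Keeping the states simple

**Proof of Lemma 10.** Let
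$$g(X)=\max\{0,\ \varphi(X)+\log(|X|/n)\}.$$
The sum of $g$ over all states starts at no more than $2d$, and the loop probes $X$ only if $g(X)\ge1$. We show that each call lowers the sum by at least $1/3$.

This is clear if every $g(X_h)$ is zero. Otherwise fix $h_0$ with $g(X_{h_0})>0$. Each $\varphi(X_h)$ is positive and each logarithm is at most zero, so
$$\sum_hg(X_h)\le\sum_h\varphi(X_h)+\log(|X_{h_0}|/n).$$
For a productive move, this is at most $g(X)-1$. For a plain move we have $|X_1|<\frac34|X|$, so it is at most $g(X)-\log\frac43<g(X)-\frac13$.

When the loop ends, every state has $d(X)<1+\frac12\log n$. Let $\omega$ be the clique number of $X$. In a moral orientation that starts with a maximum clique, the first $\omega-1$ vertices are open. So $\omega\le d(X)+1$, and $2^\omega<4\sqrt n$. There are at most $n$ maximal cliques, and hence $O(n^{3/2})$ cliques. ∎

**Proof of Lemma 11.** We begin with an observation. Let $Z$ be a component, and let $B\subseteq Z$ contain no two vertices related by ancestry. Suppose $Z\setminus\mathrm{Des}[B]$ is nonempty, and query the vertices of $B$ one by one. Each lies in the upper component left by the previous ones. By Lemma 8(1) and (P2), the set $Z\setminus\mathrm{Des}[B]$ ends up as a component.

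In particular, a state with a description arises from $H$ by at most five moves, so it is in $\mathcal F$.

In a trimming step, $\mathrm{Des}[v]$ contains at least two vertices of $B$. If $v\notin X$, then $v\in\mathrm{Des}[u]$ for some $u\in B$. This gives $\mathrm{Des}[v]\cap B\subseteq\{u\}$, a contradiction. So $v\in X$.

Now consider any move at $v\in X$. Let $B'=(B\setminus\mathrm{Des}[v])\cup\{v\}$. Since $v\notin\mathrm{Des}[B]$, no two vertices of $B'$ are related by ancestry. Also $Z\setminus\mathrm{Des}[B']=X\setminus\mathrm{Des}[v]$. We have $|B'|\le3$ after a trimming step, and $|B'|\le|B|+1\le4$ after any other step. So the upper state gets a description.

Let $Y$ be a lower state, and let $a$ be the query that defines $Z$, if there is one. By the observation and (P3), $Y$ is a component once $a$, $B$ and $v$ have been queried in $H$. The order of these queries does not matter, so query $v$ first.

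The component $Z'\supseteq Y$ is lower, because $Y$ consists of descendants of $v$. It does not contain $a$, which is an ancestor of $v$. By (P3), querying $a$ and $B\setminus Z'$ leaves $Z'$ intact. By the observation, querying $B\cap Z'$ then produces the component $Z'\setminus\mathrm{Des}[B\cap Z']$. This contains $Y$, so it equals $Y$. Thus $Y$ gets a description.

This also shows that $Z'$ determines $Y$. So the sets $Z'$ of distinct lower states are disjoint subsets of $\mathrm{Des}[v]$. Each vertex of $B$ therefore appears in at most one new description, and only $v$ is added. A plain trimming step replaces a set of size four by one of size at most three. ∎

### A.3 The values are lower bounds

**Lemma 13.** *Let $X_1,\dots,X_m$ be the states left by some queries and answers in an instance. Let $\mathcal B_h$ be a nonempty set of moral orientations of $X_h$. There is a distribution on $\prod_h\mathcal B_h$ under which every strategy for the original instance makes at least $\mathrm{OPT}(\mathcal B_h)$ expected queries in $X_h$, for every $h$.*

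*Proof.* By the minimax theorem, each $\mathcal B_h$ has a distribution under which every strategy for $X_h$ costs at least $\mathrm{OPT}(\mathcal B_h)$. Take the product of these distributions. By Theorem 2, it is a distribution on DAGs of the original instance.

Fix $h$ and condition on the orientations of the other states. The answers outside $X_h$ are then fixed, so the queries inside $X_h$ must determine its orientation by themselves. They therefore form a strategy for $X_h$, whose orientation still has the chosen distribution. ∎

**Proof of Lemma 12.** Monotonicity holds because increasing $\eta$ only adds terms to the maximum in (1). Also $\mathrm{OPT}\le n-1$, since querying all vertices but one is verifying.

We prove the upper bound on $\mathrm{val}$ by induction on $|X|$. Consider a finite term of the maximum. By induction, every $\mathcal B(X_h,\eta_h)$ is nonempty. Together with the answer of the move, every member of $\prod_h\mathcal B(X_h,\eta_h)$ gives a member of $\mathcal B(X,\eta)$. In particular, if $\mathcal B(X,\eta)$ is empty then there is no finite term.

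Otherwise, take an optimal strategy for $\mathcal B(X,\eta)$, and let $\mu$ be the distribution of its first query. For any finite term, run this strategy on the distribution from Lemma 13. In expectation it makes at least $\mu(D)$ queries in $D$, and at least $\mathrm{OPT}(\mathcal B(X_h,\eta_h))$ queries in each $X_h$. These sets are disjoint, so
$$\mathrm{OPT}(\mathcal B(X,\eta))\ge\mu(D)+\sum_h\mathrm{val}(X_h,\eta_h).$$
The same $\mu$ works for every term, which proves the bound.

For the computation, note that all finite values lie in $\{0,1/n,\dots,n\}$. Process $\mathcal F$ in order of size. For each state and each value $t$ in this grid, store the least $\eta\le M$, if any, with $\mathrm{val}(X,\eta)\ge t$.

Given $\eta$ and a move, maximizing $\sum_h\mathrm{val}(X_h,\eta_h)$ is a multiple-choice knapsack problem with polynomially many possible profits. Dynamic programming over profits solves it. The minimum over $\mu$ is then a linear program with at most one constraint for each admissible move. Binary search over $\eta$ finds the thresholds to store. The rounding in (1) keeps all coefficients, and hence the basic optimal solutions, of polynomial length. ∎

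### A.4 Proof of Theorem 6

By Lemma 11, every move made by Search is admissible. Each move solves a new vertex, so there are at most $n$ moves, and in the end every vertex is solved. Each weight is a product of at most $n+1$ rationals of polynomial length. So Lemmas 9, 10 and 12 give the running time. Step 1 of Algorithm 1 makes $\nu(\tilde G)\le d$ queries, and it solves every vertex if $\tilde G=G^*$.

We now bound the number of calls to Probe, for every outcome of the random choices. The states visited by Search form a forest whose roots are the base states. Each run follows a path in this forest down to a leaf.

Fix an expert $i$ and drop its index from $\mathrm{val}$, $\mathrm{err}$ and $\mu_{X,\eta}$. Errors now refer to $G^*$. Put
$$\ell(X)=\mathrm{val}(X,\mathrm{err}(X)),\qquad \Lambda=\sum_{H\text{ base}}\ell(H),\qquad \tau_i=\mathrm{OPT}_i(\mathrm{err}_i(G^*)).$$

**Step 1: Values add up.** Every member of $\prod_H\mathcal B(H,\mathrm{err}(H))$ gives a DAG with error at most $\mathrm{err}(G^*)$. So Lemmas 12 and 13 give $\Lambda\le\tau_i$. Recall also that $d\le2\tau_i$.

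The move actually made at a visited state, with budgets $\mathrm{err}(X_h)$, is a term in (1). Induction from the leaves therefore gives $\ell(X)\ge0$ for every visited state. For any $\eta\ge\mathrm{err}(X)$, the same move gives
$$\mathrm{val}(X,\eta)+\frac1n\ \ge\ \mu_{X,\eta}(D)+\mathrm{val}\big(X_1,\eta-\mathrm{err}(X\setminus X_1)\big)+\sum_{h\ge2}\ell(X_h).\tag{2}$$
If $m=0$, only the first term on the right is present.

Taking $\eta=\mathrm{err}(X)$ gives $\sum_h\ell(X_h)\le\ell(X)+1/n$. There are at most $n$ moves. Together with Lemma 8, this shows that every family of pairwise disjoint visited states satisfies
$$\sum\ell(X)\le\Lambda+1\qquad\text{and}\qquad\sum d(X)\le d.\tag{3}$$
The last states of the runs are pairwise disjoint, so there are at most $d$ runs.

**Step 2: The right guesses lose little weight.** Let run $c$ start at the state $Y_c$. Put $\ell_c=\ell(Y_c)$ and $j_c=\lfloor\ell_c\rfloor+1\le n$. The initial budget $\eta_{ij_c}$ is at least $\mathrm{err}(Y_c)$, and its value is at most $\ell_c+1$. Step 5 of Search preserves the inequality $\eta_{ij_c}\ge\mathrm{err}(X)$. So (2) applies throughout the run.

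Let $\gamma_c$ be the sum of $\mu_{ij_c}(D)$ over the main steps of run $c$. Summing (2) along the run gives
$$\gamma_c+\sum_{c'\text{ called directly by }c}\ell_{c'}\ \le\ \ell_c+1+\frac{\text{number of moves of }c}{n}.$$
Now sum over all runs. The terms $\ell_c$ cancel, except for runs that start at base states. So
$$\sum_c\gamma_c\le\Lambda+d+1.\tag{4}$$
Since $1-x/2\ge2^{-x}$ on $[0,1]$, the final weights satisfy
$$P^c_i\ge p^c_{ij_c}\ge\frac{2^{-\gamma_c}}{(\ell_c+2)^2}.\tag{5}$$

**Step 3: The guesses are cheap.** Say that run $c$ has *scale* $s\ge0$ if $2^s\le d(Y_c)<2^{s+1}$. If $Y_{c'}\subsetneq Y_c$, then $Y_{c'}$ is a part $X_h$ with $h\ge2$ of some state inside $Y_c$. So $d(Y_{c'})\le d(Y_c)/2$.

Runs of the same scale therefore start at disjoint states. By (3), there are at most $d/2^s$ runs of scale $s$, and their values $\ell_c$ sum to at most $\Lambda+1$. Using $\log x\le s+x/2^s$, we get
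$$\sum_c\log(\ell_c+2)\le\sum_{s\ge0}\left(\frac{sd}{2^s}+\frac{\Lambda+1}{2^s}+\frac{2d}{4^s}\right)\le2\Lambda+5d+2.$$
Combining this with (4) and (5),
$$-\log\prod_cP_i^c\ \le\ 5\Lambda+11d+5\ \le\ 37\tau_i .$$
This holds for every expert. So, with $\tau=\max_{i\in J}\tau_i$, the final value of $W$ is at least $\pi(J)\,2^{-37\tau}$.

**Step 4: Counting the moves.** Initially $W=1$. Starting a run multiplies $W$ by $n/(n+1)$, and a main step multiplies it by exactly $1-\mu(D)/2$. In a plain main step, $D=\mathrm{Des}[v]\cap X$, so $\mu(D)>1/4$ and this factor is below $7/8$. Since $\log\frac87>\frac16$, the number of plain main steps is at most
$$222\tau+6\log(1/\pi(J)).$$

At most $2d$ moves are productive. By Lemma 11, there are no more plain trimming steps than other moves of Search. Adding the $6d$ calls from Lemma 10, the number of calls to Probe is at most
$$\Gamma=464\tau+12\log(1/\pi(J)).$$

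Given the past, each trial succeeds with probability at least $1/4$. So the expected number of queries is at most $d+4\Gamma$. By a Chernoff bound, $\lceil8\Gamma+32\ln(1/\delta)\rceil$ trials suffice with probability at least $1-\delta$. ∎

### A.5 Proof of Theorem 7

**Part 1.** Take a path on $N$ vertices, and let expert $i$ count disagreements with the DAG rooted at vertex $i$. Then $\mathrm{OPT}_i(0)=1$, and every DAG has zero error for some expert. A query has at most three answers, so a uniformly random root needs at least $\log_3N$ expected queries.

**Part 2.** Let $L=2^N$. The essential graph is a forest of $N$ trees. Each tree has a path of *spine* vertices $1,\dots,L$. For every tuple $a\in\{1,\dots,L\}^N$, tree $t$ also has a leaf labelled $a$, attached to its spine vertex $a_t$.

Let $G_a$ root every tree $t$ at its spine vertex $a_t$. Let $G_{i,a}$ be the same, except that tree $i$ is rooted at its leaf $a$.

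Expert $i$ charges one if a spine vertex of tree $i$ is a root. For each $a$ and each $t\ne i$, it also charges one if leaf $a$ of tree $i$ is a root while spine vertex $a_t$ of tree $t$ is not. Its zero-error DAGs are exactly the $G_{i,a}$. Binary search in tree $i$ queries $a_i$ within $N+1$ steps, which orients that tree and reveals $a$. One query in each other tree then suffices, so $\mathrm{OPT}_i(0)\le2N$.

For the lower bound, draw $i$ and $a$ uniformly and independently, and fix a deterministic strategy. We may assume it queries only spine vertices, since the answer at a leaf follows from the answer at its neighbour. Its executions on $G_a$ and $G_{i,a}$ agree until it queries $a_i$ in tree $i$, and it cannot stop earlier.

Let $q=\lfloor N^2/8\rfloor$. On the DAGs $G_a$, each query has at most three answers, so the first $q$ queries have at most $3^q$ transcripts. A transcript that queries at least $N/2$ roots has probability at most $L^{-N/2}$. Such transcripts have total probability at most $3^q2^{-N^2/2}\le1/2$.

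So with probability at least $1/4$, the first $q$ queries miss $a_i$ in tree $i$. The expected cost on $G_{i,a}$ is therefore at least $(q+1)/4\ge N^2/32$. Averaging extends this to randomized strategies.

**Part 3.** Take vertices $1,\dots,n$, and join two of them when they differ by at most $k$. This graph is chordal. Choose a window $R=\{a,\dots,a+k\}$ uniformly from $r=\lfloor n/(k+1)\rfloor$ fixed disjoint windows. Choose a uniformly random set $A\subseteq\{a+2,\dots,a+k\}$.

The DAG $G^*$ orders $R$ as $A$, then $a$, then the rest, and directs all other edges away from $R$. This orientation is moral. The expert has $e_a(A)=0$, and all its other penalties are one. So $\mathrm{err}(G)\le\mathrm{err}(G^*)$ exactly when $\mathrm{Pa}_G(a)=A$.

A strategy for this class first intervenes on $a$. By induction on the distance from $a$, morality and acyclicity then orient every edge with an endpoint outside $\{a-k,\dots,a+k\}$. Another $O(\log k)$ interventions of size at most $k$ separate all pairs inside this set. So the optimum is $O(\log\log n)$.

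Now run the algorithm on $G^*$ with the all-ones expert, and fix its random bits. It cannot stop before some intervention meets $R$, since reordering $R$ gives another DAG with the same answers. Until then, each answer depends only on which of the at most $k+1$ gaps between the intervened vertices contains $R$. So the first $t$ interventions meet $R$ for at most $(k+1)^t$ choices of $R$.

This initial part of the execution does not depend on $A$. Averaged over the random bits, it therefore asks the oracle for $e_a(A)$ with probability at most $\mathrm{poly}(n)/2^{k-1}=o(1)$. Unless it does so, it is also the initial part of the execution with the true expert.

Take the largest $t$ with $(k+1)^t\le r/2$. With probability at least $1/2-o(1)$, the algorithm makes more than $t=\Omega(\log n/\log\log n)$ interventions. Dividing by the optimum gives the claimed factor. ∎
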